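# A two-thirds law for the dimension of macroscopic equations of weakly driven noisy spiking populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Galtier and Touboul reduce a large population of noisy spiking neurons to a few deterministic differential equations, assuming that its input is slow. We determine how many variables such equations need when the input may vary as fast as the spikes. We consider identical analytic neurons with a linearly stable spiking cycle and a non-degenerate phase response curve. They receive a weak common input and independent noises of amplitude $\sigma\to0$. The error on the mean voltage is the worst case over inputs and over times up to $\sigma^{-K}$, for a fixed $K\ge4$.

The required dimension is $\sigma^{-2/3+o(1)}$, and the transition is abrupt. For $\alpha<2/3$, every deterministic model with $\sigma^{-\alpha}$ variables errs asymptotically by at least half the height of a spike, which is about the error of a constant. For $\alpha>2/3$, the optimal error is smaller than every power of $\sigma$. The hypotheses hold for every linearly stable cycle of the standard FitzHugh-Nagumo neuron. For that neuron, a positive error remains below the threshold after averaging over any fixed time window.

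## Author Summary

Rate models replace many noisy neurons by a few deterministic variables. When such a model is inaccurate, one tries a better filter, a better non-linearity or more variables. We show what these improvements can achieve for regularly spiking neurons with small noise, if the model has to follow every weak input for a long time. Under a non-degeneracy condition, additional variables bring almost no gain until their number reaches about the $-2/3$ power of the noise amplitude. Slightly beyond that number, the description can be nearly exact.

## Introduction

Firing-rate equations [2] can be derived from spiking networks when synapses are slow [3]. Galtier and Touboul [1] proposed such a derivation for noisy McKean, FitzHugh-Nagumo and Hodgkin-Huxley neurons with linear synapses. They close the equation for the time-averaged mean voltage with a linear filter and an effective non-linearity. Their simulations remain accurate for faster inputs than the derivation allows, and they suggest that a richer filter would repair the cases that fail. We ask how far this program can go if the filter and the non-linearity are replaced by an arbitrary system of differential equations.

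Several richer reductions are known. Expansions in Fokker-Planck eigenmodes account for partial synchrony [4, 5]. For sinusoidal phase response there are exact reductions [6, 7], which extend to Cauchy noise [8]. Weak Gaussian noise can then be treated with circular cumulants [9].

The closest negative result we know is that of Goldobin and Dolmatova [10]: a circular cumulant series cannot terminate, except in the Ott-Antonsen case. It concerns exact truncation in one family of coordinates. Li, Chariker and Young [11] relate the errors of particular rate models to synchrony, and linear widths of bilinear control systems are estimated in [12]. To our knowledge, no earlier work gives matching bounds, in terms of the noise, on the dimension of an arbitrary non-linear macroscopic model.

Our proofs use several existing ideas.

- Borsuk's theorem bounds non-linear widths [13].
- Pairs of indistinguishable histories give lower bounds for quantile summaries [14].
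- Common pulses can divide a population into clusters [15].
- Entropy bounds yield stable encodings through the Johnson-Lindenstrauss lemma [16].
- We also use asymptotic coupling [17], Chen-Fliess expansions [18] and alternating registers [19].

The main new steps are an iteration that turns the small discrepancy given by Borsuk's theorem into a maximal one, and a smoothing estimate that holds for every weak input and gives the matching exponent.

The Material and Methods section defines the models and their error. The Results section states the theorems, and the Discussion gives their limitations. The proofs are in the appendices.

## Material and Methods

### Neurons and networks

In the mean-field limit used in [1], a neuron of a given population obeys

$$dX_t=\big(F(X_t)+x(t)e\big)dt+\sigma e\,dW_t. \tag{1}$$

The first coordinate of $X\in\mathbb R^p$ is the voltage $v$, and $e$ is the corresponding unit vector. The deterministic *effective input* $x$ is the sum of the external and synaptic currents, minus a baseline included in $F$. We allow all piecewise continuous inputs with $|x|\le\eta$, where $\eta\in(0,1]$ is fixed. We write $m(t)=\mathbb E[v_t]$. The macroscopic activity of [1] is $\nu=m*g$, where $g$ is a time window.

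**(A1)** The field $F$ has a periodic orbit $\Gamma$ whose non-trivial Floquet multipliers lie in the open unit disc, and $F$ is analytic near $\Gamma$. Solutions of (1) started on $\Gamma$ are global, and $\mathbb E[v_t^2]$ is bounded uniformly in $t$, in $\sigma\le1$ and in the input.

We take the minimal period as the unit of time, parametrize $\Gamma$ by the solution $\gamma(\theta)$, and set $X_0=\gamma(0)$. Let $\Theta$ be the asymptotic phase, which is smooth near $\Gamma$ [20]. The phase response curve is

$$Z(\theta)=\nabla\Theta(\gamma(\theta))\cdot e .$$

**(A2)** The function $Z$ has minimal period $1$ and is not a trigonometric polynomial.

### Macroscopic equations and their error

A *model with $d$ variables* is a system

$$\dot z=G(t,z,x(t)),\qquad z(0)=z_0\in\mathbb R^d,\qquad \hat m(t)=H(t,z(t),x(t)). \tag{2}$$

The field $G$ is piecewise continuous in $t$ and locally Lipschitz in $(z,x)$, locally uniformly in $t$. Solutions must exist for all allowed inputs. The function $H$ is arbitrary. Everything may depend on $\sigma$, and no bound is imposed on the Lipschitz constants.

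For fixed $K\ge4$, define

$$\mathrm{Err}(d,\sigma)=\inf_{\text{models with at most }d\text{ variables}}\ \sup_{|x|\le\eta}\ \sup_{0\le t\le\sigma^{-K}}|\hat m(t)-m(t)| .$$

Let $\mathcal H=\max_\Gamma v-\min_\Gamma v$ be the height of a spike. For small $\eta$, a constant output achieves the error $\mathcal H/2+O(\eta)+o(1)$ (see Appendix A).

## Results

### Below the threshold

**Theorem 1.** *Assume (A1) and (A2). Fix $\eta\in(0,1]$, $0<\alpha<2/3$ and two distinct phases $\theta_1,\theta_2$. For small $\sigma$ and every model with at most $\sigma^{-\alpha}$ variables, there are a time $t_*\le\sigma^{-7/2}$ and two smooth allowed inputs $x^1,x^2$, vanishing at $t_*$, such that:*

1. *the model has the same state at time $t_*$ under both inputs;*
2. *under $x^i$, the state $X_{t_*}$ tends to $\gamma(\theta_i)$ in probability as $\sigma\to0$, uniformly over models.*

*In particular,*

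$$\liminf_{\sigma\to0}\mathrm{Err}(\sigma^{-\alpha},\sigma)\ge\mathcal H/2 .$$

The model thus confuses a population synchronized at the peak of the spike with one synchronized at its trough.

### Above the threshold

**Theorem 2.** *Assume (A1) and $Z\not\equiv0$. There is $\eta_0>0$, depending only on the neuron, such that for all $\eta\le\eta_0$, $\alpha>2/3$, $K\ge4$ and $N$,*

$$\mathrm{Err}(\sigma^{-\alpha},\sigma)=O(\sigma^N).$$

Informally, the exponent arises twice. In Theorem 1, the input maintains $n$ clusters by visiting them in turn. A tour takes a time of about $n$, during which a cluster spreads by $\sigma\sqrt n$, and this must stay below the spacing $1/n$. In Theorem 2, the last $T$ units of input are described by about $T$ numbers, and noise leaves about $1/(\sigma\sqrt T)$ numbers from the earlier past. Both balances give $\sigma^{-2/3}$.

### The FitzHugh-Nagumo model and the time window

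Consider

$$\dot v=v-v^3/3-w+I,\qquad \dot w=\epsilon(v-aw+b),\qquad 0<a<1,\quad 0<\epsilon a<1. \tag{3}$$

This includes the values $\epsilon=0.08$, $a=0.8$, $b=0.7$ used in [1].

**Theorem 3.** *Every linearly stable cycle of (3) satisfies (A1) and (A2). For each such cycle and each $\eta\in(0,1]$ there is $\delta_0>0$ with the following property. For every fixed probability measure $g$ on $\mathbb R$, every $0<\alpha<2/3$ and all sufficiently small $\sigma$, every model with at most $\sigma^{-\alpha}$ variables satisfies*

$$\sup_{|x|\le\eta}\ \sup_{0\le t\le\sigma^{-4}}|\hat m(t)-(m*g)(t)|\ge\delta_0 ,$$

*where $m(t)=m(0)$ for $t<0$.*

The constant $\delta_0$ does not depend on the window, so a longer time average does not remove the obstruction.

## Discussion

Under (A1) and (A2), no fixed number of variables extends the reduction of [1] to all weak inputs, over long times and uniformly in the noise. The obstruction needs both noisy neurons and a deterministic model. At $\sigma=0$, one neuron describes the population exactly. For $\sigma>0$, a random simulation of $n$ neurons has root mean square error $O(n^{-1/2})$ for each given input and time.

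The inputs in Theorem 1 are long, adapted to the model, and oscillate at harmonics of the firing frequency. They do not contradict the simulations of [1]. Theorem 2 counts variables, and says nothing about the cost of evaluating $G$ and $H$.

Both theorems concern the response of one population to its effective input, which is the object approximated in [1]. Theorem 1 therefore limits any reduction meant to hold for all synaptic weights, including zero. Theorem 2 does not control how a recurrent network may amplify the remaining error.

Theorem 2 applies to every linearly stable Hodgkin-Huxley cycle (Appendix D), but we have not verified (A2) for that model. The McKean model is not analytic and is not covered. We leave open the behavior at $\alpha=2/3$ and the shortest horizon for which the lower bound holds.

## Appendix A: Dynamics near the spiking cycle

Set $\Lambda=\lceil\log^2(1/\sigma)\rceil$. A quantity is *negligible* if it is $O(\sigma^N)$ for every $N$, uniformly over inputs, starting points and times up to a fixed power of $1/\sigma$. An event is *overwhelming* if its complement has negligible probability. Constants $c,C>0$ do not depend on $\sigma$. We assume $Z\not\equiv0$.

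By (A1), there are coordinates $(\theta,\mathbf n)$ near $\Gamma$, with $\theta=\Theta$, in which the noiseless equation reads

$$\dot\theta=1+O(x),\qquad \dot{\mathbf n}=A(\theta)\mathbf n+O(|\mathbf n|^2)+O(x),\qquad A+A^{\mathsf T}\le-4\lambda<0 .$$

Here $O(x)$ means $x$ times a smooth function. Fix a tube $U=\{|\mathbf n|\le b_0\}$ with $b_0$ small, and then $\eta_0\ll b_0$. Only inputs bounded by $\eta_0$ will be used, so we assume $\eta\le\eta_0$.

It is overwhelming that all increments of $W$ over times at most $1$ are bounded by $\Lambda$. Noise then displaces a trajectory by $O(\sigma\Lambda)$ per unit of time. Hence a neuron started on $\Gamma$ stays within $C\eta+o(1)$ of it. A neuron started in $U$ stays within $o(1)$ of $U$, and lies in $U$ from time $1$ on. All statements made on $U$ also hold on a slightly larger tube.

We cut off $F$ and the observable $v$ away from $U$, making them smooth and compactly supported. By the moment bound in (A1), this changes $m$ negligibly.

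**Lemma 1.** *Let $Y_t$ be a noiseless trajectory in $U$ on a finite time interval, with linearized flow $M(t,s)$. Let $\mathbf q_0$ have components $\delta\theta=1$ and $|\delta\mathbf n|\le1$. Write $M(t,0)\mathbf q_0=D_t\mathbf q_t$, where $\mathbf q_t$ has $\theta$-component $1$.*

*Then $\mathbf q_t$ is bounded and $|\dot D_t/D_t|\le C|x(t)|\le\lambda/4$. There are bounded covectors $\mathbf l_t$ such that*

$$\mathbf l_t\mathbf q_t=1,\qquad \mathbf l_tM(t,s)=\frac{D_t}{D_s}\mathbf l_s,\qquad \Big\|M(t,s)-\frac{D_t}{D_s}\mathbf q_t\mathbf l_s\Big\|\le Ce^{-\lambda(t-s)}. \tag{4}$$

*In particular $\|M(t,s)\|\le CD_t/D_s$. The function $Z_t=\mathbf l_te$ satisfies $\int_t^{t+1}Z_s^2ds\ge c$.*

*The noiseless image $\Gamma_t$ of $\Gamma$ is a $1$-Lipschitz graph over $\theta$. The distance in $\mathbf n$ from $Y_t$ to this graph decays at rate at least $\lambda$.*

*Proof.* The variational matrix is $\mathrm{diag}(0,A)$ plus a perturbation whose first row is $O(x)$ and whose other rows are $O(b_0+\eta)$. The cone $|\delta\mathbf n|\le|\delta\theta|$ is therefore forward invariant. This gives the claims on $\mathbf q_t$ and $D_t$, and the graph property.

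Covectors whose $\mathbf n$-component is at most $C\eta$ times their $\theta$-component form a backward invariant cone. Transport $d\theta$ backward from the final time and normalize it to obtain $\mathbf l_t$. On its kernel $|\delta\theta|\le C\eta|\delta\mathbf n|$, so $|\delta\mathbf n|$ decays at rate at least $\lambda$. This proves (4). We also get $Z_t=Z(\theta_t)+O(b_0+\eta)$, which gives the integral bound.

Finally, take two points with the same $\theta$. Their distance in $\mathbf n$ decreases at relative rate at least $2\lambda-O(b_0+\eta)$, while their phases separate at relative rate $O(\eta)$. Since the graph is $1$-Lipschitz, the last claim follows. ∎

## Appendix B: Proof of Theorem 1

### Pulses

A *pulse* is a smooth input supported in $(0,1)$. Let $\Phi_x(\theta)$ be the phase at time $1$ of the noiseless neuron started at $\gamma(\theta)$. It is smooth in $(x,\theta)$, and

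$$\Phi_x(\theta)=\theta+\int_0^1Z(\theta+t)x(t)\,dt+O(\|x\|_\infty^2). \tag{5}$$

For every $k$, the functions $Z,Z',\dots,Z^{(k)}$ are linearly independent, because a periodic solution of a linear equation with constant coefficients is a trigonometric polynomial. By the inverse function theorem, every $k$-jet at $\theta=0$ close to that of the identity is the jet of some $\Phi_x$. The pulse $x$ lies in a fixed finite-dimensional space, depends smoothly on the jet, and vanishes for the identity.

Fix $\alpha<\beta<2/3$ and put $n=\lfloor\sigma^{-\beta}\rfloor$. For a large integer $q$, depending only on $\beta$, define on $(-1,1)$

$$V(y)=(1-y^2)^{q+1},\qquad R(y)=\frac{\int_0^y(1-t^2)^{q^2}dt}{\int_0^1(1-t^2)^{q^2}dt},\qquad s(y)=\int_0^y\frac{dt}{V(t)} .$$

Since $1+|s|\asymp(1-|y|)^{-q}$, we have

$$1\le s'\le C(1+|s|)^{1+1/q},\qquad |s''|\le C(s')^2,\qquad 1-|R|\le C(1+|s|)^{-q}. \tag{6}$$

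We use the polynomial vector fields $uV$, with $|u|\le1$, and $\pm VR$. In the coordinate $s$ they read $\dot s=u$ and $\dot s=\pm R$. Set

$$\iota=\frac1{2\lceil\sigma^{-1/(4q)}\rceil},\qquad L=\iota^{-4},\qquad \rho=\iota^{1/\deg(VR)},\qquad \bar\sigma=\frac{\sigma\Lambda^3}{\rho},$$

and rescale the phase by $y=\theta/\rho$. The numbers $1/\iota$, $L$ and $1/\rho$ are $\sigma^{-O(1/q)}$. For large $q$, the noise level $\bar\sigma$ is thus much smaller than $\iota^2$ and than $\iota/L^2$.

Let $P$ be one of our fields and $\psi$ its flow at time $\iota$. In the variable $\theta$, the map $\psi$ is the time-one flow of $\iota\rho P(\theta/\rho)$, whose coefficients are $O(\rho)$. Match its $k$-jet with a pulse of size $O(\rho)$, where $k$ is fixed so that $\rho^k\le\sigma^3$. In the variable $y$, the pulse then realizes $\psi$ up to $O(\sigma^3)$ in $C^1([-1,1])$.

A *step* consists of $\Lambda$ periods without input, followed by this pulse. In each step we condition the Brownian increment on the overwhelming event $\sup_{t\le\Lambda+1}|W_t|\le\Lambda$. Steps remain independent, and all probabilities change negligibly.

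**Lemma 2.** *From any point of $U$ with $|y|<1$, a step sends $y$ to $\psi(y)+\xi$, where*

$$|\xi|\le\bar\sigma,\qquad |\mathbb E\xi|\le\bar\sigma^2,\qquad \mathbb E\xi^2\ge c\bar\sigma^2\Lambda^{-6}. \tag{7}$$

*For a fixed noise path, the derivative of the step has norm at most $|\psi'(y)|+\sigma^{1/3}$ in the metric $|\delta|_X=|\nabla\Theta(X)\cdot\delta|+\sqrt\sigma\,|\delta|$.*

*Proof.* Without noise, the $\Lambda$ periods of rest act as $X\mapsto\gamma(\Theta(X))$, up to a negligible error in $C^1$. By Lemma 1, $M(t,s)$ is bounded during the step. Duhamel's formula and an integration by parts give

$$X_t-Y_t=\sigma\int_0^tM(t,s)e\,dW_s+O(\sigma^2\Lambda^5)=O(\sigma\Lambda^2).$$

The linear term is centered, because the conditioning is symmetric. Its contribution to the final phase has variance at least $c\sigma^2$, since the integrand is $Z(\theta+s)+o(1)$ during the pulse. This proves (7).

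By Gronwall's lemma, noise changes the derivative of the step by $O(\sigma\Lambda^3)$. The derivative is thus $\delta\mapsto(\nabla\Theta\cdot\delta)\mathbf w+O(\sigma\Lambda^3|\delta|)$, where $\mathbf w$ is bounded and has phase component $\psi'(y)+O(\sigma\Lambda^3)$. The last claim follows. ∎

### A row of clusters

The *position* of a neuron is $s(y)/L$. Between operations, a neuron belongs to cluster $i$ if its position is within $1/4$ of $4(i-1)$. Initially there is one cluster.

**Lemma 3.** *There is a continuous function $\pi:[-1,1]\to[0,1]$, with $\pi(1)$ and $1-\pi(-1)$ negligible, such that the following operations can be performed as long as there are at most $n$ clusters:*

- *merge two adjacent clusters;*
- *split a cluster into two adjacent ones, with a parameter $u\in[-1,1]$, so that the left one receives the fraction $\pi(u)$ of its mass.*

*Each operation is an input segment of duration at most $\sigma^{-2/3}$ that does not depend on the masses. It depends continuously on $u$, and its duration does not depend on $u$. Along any sequence of at most $\sigma^{-4}$ operations, the probabilities of the clusters follow these rules up to negligible errors.*

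*Proof.* **Construction.** The fields $\pm V$ translate the row. To *contract by $b$* is to apply $bL/\iota$ steps of $-VR$. To *expand by $b$* is to do the same with $VR$. Nominally, an expansion moves clusters away from the origin by $b$, and a contraction moves them toward it by $b$, stopping there. We use three procedures.

- *Refresh:* bring a cluster to the origin and contract by $1$.
- *Merge:* bring the midpoint of two adjacent clusters to the origin and contract by $3$.
- *Split:* bring a cluster to the origin, contract by $1$, apply one step of $uV$, and expand by $2$.

Each procedure leaves gaps of length $3$ between the clusters it targets and their neighbors. We restore each such gap to length $4$ by bringing its midpoint to the origin and expanding by $1/2$.

After each merge or split, we refresh all clusters in order and return the first one to the origin. An operation takes $O(nL/\iota)$ steps, hence a time at most $\sigma^{-2/3}$ for large $q$. We now check that neurons follow their nominal positions, stopping if the deviation reaches $1/4$.

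**Clusters that are not targeted.** During contractions and expansions they satisfy $|s|\ge L$, so $1-|R|\le C\sigma$. At all times $|s|\le CnL$. Put $\omega=\bar\sigma(nL)^{1+1/q}$. By (6) and (7), each step adds to the deviation in $s$ a martingale increment $O(\omega)$ and a drift $O(\omega^2+\iota\sigma)$. The single step of $uV$ adds at most $\iota$ more.

There are at most $N=CnL/\iota$ steps between two refreshes. For large $q$,

$$N\omega^2\le\sigma^{2-3\beta-O(1/q)}$$

and $N\iota\sigma$ are bounded by positive powers of $\sigma$. By Azuma's inequality, it is overwhelming that the deviation in $s$ grows by only $o(1)$ between refreshes.

**Contraction of a target.** Since $(VR)'(0)>0$, there is a constant $y_0>0$ such that $0<\psi'\le1-c\iota$ on $|y|\le y_0$. The set $U\cap\{|y|\le y_0\}$ is therefore invariant. Outside it, each step decreases $|s|$ by $\iota(|R|+o(1))$.

A targeted neuron starts with $|s|\le(b-\frac12)L$, so it enters this set with at least $L/(4\iota)$ steps remaining. It ends with $|y|\le C\bar\sigma/\iota$, which resets its deviation. Moreover, two targeted neurons driven by the same noise end at a negligible distance. Indeed, once both are in the set, join them inside it by a path of bounded length. By Lemma 2 its length shrinks by a factor $e^{-cL}$.

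**Expansion of a target.** Now $|\psi(y)|\ge(1+c\iota)|y|$ for $|y|\le y_0$. Put $y_1=\bar\sigma/\iota$ and $f(y)=\log(y^2+y_1^2)$. Then $|f'|\le1/y_1$ and $|f''|\le2/y_1^2$ everywhere, and $f''\ge c/y_1^2$ on $|y|\le y_1/2$. By (7), the expected increase of $f$ in one step is at least

$$c\iota^2\Lambda^{-6}-\bar\sigma\iota\quad\text{if }|y|\le y_1/4,\qquad\quad c\iota-\bar\sigma\iota-\iota^2\quad\text{if }y_1/4\le|y|\le y_0 .$$

The range of $f$ has length $O(\log(1/\sigma))$. The mean exit time from $|y|\le y_0$ is therefore at most $\iota^{-3}$ steps, from any starting point. By the Markov property, exit within $2\Lambda\iota^{-3}=o(L/\iota)$ steps is overwhelming. After the exit, each step increases $|s|$ by $\iota(|R|+o(1))$. The neuron thus ends at position $\pm2+o(1)$.

**The splitting fraction.** Let $\chi:\mathbb R^p\to[0,1]$ be $O(1/\rho)$-Lipschitz, equal to $1$ on the left outcome and to $0$ on the right one. Define $\pi(u)$ as the expectation of $\chi$ after the expansion, for a neuron that begins the contraction at $\gamma(0)$. This function is continuous.

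Couple any neuron of the cluster to this reference neuron by using the same noise during the contraction. They finish it at a negligible distance. By estimate (8) of Lemma 5, whose proof does not use this appendix, the neuron goes left with probability $\pi(u)$ up to a negligible error.

For $u=\pm1$, the expansion starts at $y=\pm\iota(1+o(1))$. The outward drift $c\iota^2$ then exceeds $\bar\sigma$, which gives the values of $\pi(\pm1)$. ∎

### Two histories that the model cannot distinguish

**Lemma 4.** *For every model with $1\le d\le\sigma^{-\alpha}$ variables, there are two sequences of $O(d^2n^2\Lambda^2)$ operations, of equal duration, which lead to the same model state and to a row of two clusters. The first sequence puts mass $1-o(1)$ in the left cluster. The second puts mass $1-o(1)$ in the right cluster.*

*Proof.* We build both sequences in rounds. After each round, they have the same duration, the same number of clusters and the same model state. Let $\mu_i$ and $\mu_i'$ be their masses, computed by the exact rules of Lemma 3. Set

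$$\mathcal A=\sum_{i<j}(\mu_i\mu_j'-\mu_i'\mu_j)\le1,\qquad a=\max_i\mu_i\mu_i' .$$

Initially $\mathcal A=0$. Merging clusters $i$ and $i+1$ in both histories lowers $\mathcal A$ by the *cost* $\mu_i\mu_{i+1}'-\mu_i'\mu_{i+1}$. Splitting cluster $i$ with left fractions $f$ and $f'$ raises $\mathcal A$ by $\mu_i\mu_i'(f-f')$.

At the start of a round there are at most $\lfloor n/2\rfloor$ clusters, and all costs are positive. The numbers $t_i=\log(\mu_i'/\mu_i)\in[-\infty,\infty]$ are then increasing. We stop if $a\le(n\Lambda)^{-2}$. Otherwise we proceed as follows.

*(i) Make room.* If there are $\lfloor n/2\rfloor$ clusters, merge the pair of least cost. If two of the $t_i$ are below $-\Lambda$, or two are above $\Lambda$, this cost is at most $e^{-\Lambda}$. Otherwise two consecutive $t_i$ differ by $O(\Lambda/n)$, and their cost is

$$2\sqrt{\mu_i\mu_i'\mu_{i+1}\mu_{i+1}'}\,\sinh\frac{t_{i+1}-t_i}2\le\frac{Ca\Lambda}n .$$

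In both cases the cost is $o(a/d)$. Merging does not decrease $a$.

*(ii) Split differently.* Put $\kappa=1/(4(d+1))$. Choose an interval $J$ on which $\pi$ takes its values in $[\kappa,2\kappa]$, with the values $\kappa$ and $2\kappa$ at the two ends. Select a cluster that maximizes $\mu_i\mu_i'$. For $\mathbf u\in J^{d+1}$, split it with $u_1$, split the right piece with $u_2$, and so on.

The resulting model state is a continuous function of $\mathbf u$, and this function is the same for both histories. The boundary of the cube is a $d$-sphere. By the Borsuk-Ulam theorem, two opposite boundary points $\mathbf u,\mathbf u'$ give the same state.

Let $r_j=\prod_{i\le j}(1-\pi(u_i))\ge1/2$, and define $r_j'$ likewise. For some $j$, the numbers $u_j,u_j'$ are the two ends of $J$. Then $\log(r_j/r_j')$ and $\log(r_{j-1}/r_{j-1}')$ differ by at least $\kappa$. After exchanging $\mathbf u$ and $\mathbf u'$ if necessary, we have $r_i'-r_i\ge\kappa/4$ for some $i\ge1$.

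Apply $\mathbf u$ to the first history and $\mathbf u'$ to the second. In both, merge the first $i$ pieces together and the remaining pieces together. The net result is one split, which raises $\mathcal A$ by at least $a\kappa/4$.

*(iii) Restore the order.* Merge pairs of non-positive cost until none remains.

Each round raises $\mathcal A$ by at least $c/(dn^2\Lambda^2)$, so there are $O(dn^2\Lambda^2)$ rounds. Each uses $d+1$ splits, and in total there are no more merges than splits. The number of clusters never exceeds $n$.

When we stop, $\sum_i\min(\mu_i,\mu_i')\le n\sqrt a\le1/\Lambda$. The clusters with $\mu_i>\mu_i'$ form an initial segment. Merge them into one cluster, and merge all the others into a second. ∎

### Moving the clusters to prescribed phases

Bring the midpoint of the two clusters to the origin. Their phases then have opposite signs and satisfy $\rho/2\le|\theta|\le\rho$.

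For a small constant $\rho_0$, choose a pulse whose $3$-jet is $\theta+\rho_0(\rho_0^2\theta-\theta^3)$. The remainder is $O(\rho_0\theta^4)$, with derivative $O(\rho_0|\theta|^3)$. On $[-2\rho_0,2\rho_0]$, the map therefore has exactly three fixed points: a repelling one at $0$ and attracting ones $\theta_\pm$ near $\pm\rho_0$. The noise in one step is $O(\sigma\Lambda^2)=o(\rho)$. After $\Lambda$ steps, the clusters are within $o(1)$ of $\theta_\pm$.

By (A2), $Z(\cdot+\Delta)\not\equiv Z$ for $0<\Delta<1$. By (5), small pulses can thus change a phase difference $\Delta$ to any nearby value, uniformly on compact subsets of $(0,1)$. Waiting rotates both phases. A finite sequence of allowed pulses and waits, with pulses independent of $\sigma$, therefore takes $(\theta_-,\theta_+)$ to $(\theta_1,\theta_2)$. We insert $\Lambda$ periods of rest before each pulse and at the end.

These last inputs are common to both histories, so the model states remain equal. The total duration is $O(\sigma^{-10/3})$. This proves assertions 1 and 2. Taking for $\theta_1,\theta_2$ the phases of maximal and minimal voltage gives the bound on $\mathrm{Err}$. ∎

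*Remark.* As in [1], the model may be fed a smoothed input. The proof is unchanged for any fixed compactly supported window, provided the states in (ii) are compared halfway through the last round of refreshes. The two inputs agree for a long time on both sides of that instant.

## Appendix C: Proof of Theorem 2

A *response function* is a function $u(y)=\mathbb E[v_t\mid X_0=y]$, for some allowed input and some duration $t$ bounded by a fixed power of $1/\sigma$. We call $u$ *$r$-regular at $y$* if, on the real ball of center $y$ and radius $r$, it differs negligibly from a function that is holomorphic and bounded by $C$ on the complex ball. Its Taylor polynomial means that of this holomorphic function.

Fix $\varepsilon>0$ with $2/3+3\varepsilon<\alpha$, and put $T=\lceil\sigma^{-2/3}\rceil$.

### Smoothing by the noise

**Lemma 5.** *Every response function is $\sigma$-regular at every $y\in U$. Moreover, let $P$ be the transition operator of (1) over a polynomially bounded time. For Lipschitz $f$ with $|f|\le1$ and real $|\zeta|\le\sigma$,*

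$$|Pf(y+\zeta)-Pf(y)|\le C(\sigma^{-1}+\mathrm{Lip}\,f)\,|\zeta|+\text{negligible}. \tag{8}$$

*Proof.* Start $X$ at $y$. For complex $|\zeta|\le\sigma$, solve

$$\dot\delta=F(X+\delta)-F(X)+ke,\qquad k=-(\nabla\Theta(X)\cdot e)(\nabla\Theta(X)\cdot\delta),\qquad\delta_0=\zeta .$$

Along the unperturbed cycle, the linearized equation gives $\frac d{dt}(\nabla\Theta\cdot\delta)=-Z^2\,\nabla\Theta\cdot\delta$. Its Floquet multipliers are therefore $e^{-\int_0^1Z^2}$ and the non-trivial multipliers of $\Gamma$. It contracts by $1/4$ over a fixed number of periods.

Let $\tau$ be the first time at which an increment of $W$ over a time at most $1$ exceeds $\Lambda$. For small $b_0$ and $\eta_0$, the actual equation contracts by $1/2$ over the same number of periods, until $\tau$. Thus $|\delta_t|\le Ce^{-ct}|\zeta|$ for $t\le\tau$. Set $k=0$ after $\tau$, and put

$$\mathcal E=\exp\Big(-\frac1\sigma\int_0^tk\,dW-\frac1{2\sigma^2}\int_0^tk^2ds\Big).$$

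Since $\int|k|^2\le C|\zeta|^2$, the map $\zeta\mapsto\mathcal E$ is holomorphic with values in $L^2$, and $\|\mathcal E-1\|_2\le C|\zeta|/\sigma$. For real $\zeta$, Girsanov's theorem gives

$$Pf(y+\zeta)=\mathbb E\big[\mathcal E\,f(X_t+\delta_t)\,\mathbf 1_{\tau>t}\big]+\text{negligible}.$$

This proves (8). For $f=v$, the expectation is holomorphic and bounded in $\zeta$. ∎

The next lemma is where the exponent $2/3$ enters.

**Lemma 6.** *Fix an input on $[0,T]$ and $y\in U$. With $D_t$ as in Lemma 1, let $\ell=\big(\int_0^TD_t\,dt\big)^{-1}$. Every response function of duration at least $T$ whose input begins with this one is $c\sigma^\varepsilon\ell$-regular at $y$.*

*Proof.* **Choice of a time.** Put $r(t)^2=\sigma^2\int_0^tZ_s^2D_s^{-2}ds$. By Lemma 1, $r(t)^2\asymp\sigma^2\int_0^tD_s^{-2}ds$ for $t\ge1$. Hölder's inequality gives $T^3\le(\int_0^TD)^2\int_0^TD^{-2}$. Hence

$$r(T)^2\ge c\sigma^2T^3\ell^2\ge c\ell^2 .$$

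If $\sigma^\varepsilon\ell\le2r(1)$, Lemma 5 suffices, since $r(1)\asymp\sigma$. Otherwise $r(t)$ passes from $\sigma^\varepsilon\ell/2$ to $\sigma^\varepsilon\ell$ within $[1,T]$. At some time $\tau$ of this passage, the derivative $\sigma^2Z_\tau^2D_\tau^{-2}$ of $r^2$ is at least $3\sigma^{2\varepsilon}\ell^2/(4T)$. With $r=r(\tau)$, we obtain

$$r\asymp\sigma^\varepsilon\ell,\qquad rD_\tau\le C\sigma\sqrt T\le C\sigma^{2/3},\qquad r\le C\sigma e^{\lambda\tau/4}. \tag{9}$$

**One direction of the noise.** The function $\kappa_s=\sigma Z_s/(rD_s)$ has norm $1$ in $L^2(0,\tau)$. Write $W_t=\tilde W_t+\xi\int_0^t\kappa$, where $\xi=\int_0^\tau\kappa\,dW$ is a standard Gaussian variable independent of $\tilde W$.

Let $G_t=\sigma\int_0^tM(t,s)e\,d\tilde W_s$. Its variance is at most $Cr^2D_t^2$, and $rD_t\ge c\sigma$. Moreover $\mathbf l_\tau G_\tau=0$, so by (4) the variance of $G_\tau$ is at most $C\sigma^2$. Gaussian tails on a polynomially fine time grid, with the modulus of continuity of $W$, show that the event

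$$|G_t|\le\Lambda rD_t\ \text{ for all }t\le\tau,\qquad |G_\tau|\le\Lambda\sigma$$

is overwhelming. Fix such a $\tilde W$.

Start the neuron at $y+r\zeta$, and allow $\zeta$ and $\xi$ to be complex, with $|\zeta|,|\xi|\le4\Lambda$. Its difference from the noiseless trajectory $Y$ started at $y$ satisfies

$$\Delta_t=rM(t,0)\zeta+G_t+\sigma\xi\int_0^tM(t,s)e\kappa_s\,ds+\int_0^tM(t,s)\,O(|\Delta_s|^2)\,ds .$$

The running supremum $S$ of $|\Delta_t|/D_t$ thus obeys $S\le C\Lambda r+CS^2/\ell$. Since $\Lambda r/\ell\to0$, continuity gives $|\Delta_t|\le C\Lambda rD_t$. This is $o(1)$, because $D_t\le C/\ell$. The solution stays where $F$ is holomorphic, and it is holomorphic in $(\zeta,\xi)$.

Write $\Delta_\tau=rD_\tau A\,\mathbf q_\tau+B$, with $A$ scalar and $\mathbf l_\tau B=0$. By (4) and (9),

$$A=\mathbf l_0\zeta+\xi+O(\Lambda^2\sigma^\varepsilon),\qquad |B|\le C\big(\Lambda re^{-\lambda\tau}+\Lambda\sigma+\Lambda^2r^2D_\tau^2\big)\le C\Lambda\sigma .$$

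For $|\zeta|,|\xi|\le2\Lambda$, Cauchy's estimates give $\partial_\xi A=1+o(1)$, $|\partial_\zeta A|\le C$ and $|\nabla B|\le C\sigma$.

**Change of variable.** For $|\zeta|\le1$ and real $|a|\le\Lambda$, the equation $A(\zeta,\xi)=a$ has a solution $\xi=\Xi(\zeta,a)=a+O(1)$. It is holomorphic in $\zeta$ and has bounded first derivatives. For real $\zeta$ it is real and increasing in $a$.

Let $u_\tau$ be the response function for the input after time $\tau$, and let $\varphi$ be the standard Gaussian density. For real $\zeta$, up to a negligible error,

$$u(y+r\zeta)=\mathbb E\int_{-\Lambda}^{\Lambda}u_\tau\big(Y_\tau+rD_\tau a\,\mathbf q_\tau+B(\zeta,\Xi)\big)\,\varphi(\Xi)\,\partial_a\Xi\,da ,$$

where the expectation is over the overwhelming set of $\tilde W$.

For fixed $(\tilde W,a)$, the argument of $u_\tau$ moves by less than $\sigma$ as $\zeta$ ranges over a complex ball of small constant radius. By Lemma 5, we may replace $u_\tau$ there by a bounded holomorphic function. Since $|\varphi(\Xi)|\le Ce^{-a^2/2+C|a|}$, the resulting expression is holomorphic and bounded in $\zeta$. ∎

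### Recording the input

Divide time into slots of length $t_0=1/\lceil\sigma^{-\varepsilon}\rceil$. Put $x_0=1$ and $x_1=x$. The *record* of a slot, complete or not, is the list of the iterated integrals

$$S_w=\int_{t_1<\dots<t_j}x_{w_1}(t_1)\cdots x_{w_j}(t_j)\,dt_1\cdots dt_j,\qquad w\in\{0,1\}^j,\quad j\le k .$$

They solve $\dot S_{wi}=S_wx_i$, with $S_\emptyset=1$.

**Lemma 7.** *For every $N$ there is $k$ with the following property. If two inputs on the same slot have records within $t_0^{k+1}$, their transition operators satisfy $|Pu-P'u|\le\sigma^N$ on $U$ for every response function $u$.*

*Proof.* The generator is $\mathcal L_0+x(t)\mathcal L_1$. Iterating Dynkin's formula gives

$$Pf=\sum_{|w|\le k}S_w\,\mathcal L_{w_1}\cdots\mathcal L_{w_j}f+O\big(t_0^{k+1}\|f\|_{C^{2k+2}}\big).$$

Hence $|Pf-P'f|\le Ct_0^{k+1}\|f\|_{C^{2k+2}}$. The same formula at $\sigma=0$ shows that the two noiseless endpoints differ by $O(t_0^{k+1})$.

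For large $k$, it is then overwhelming that both noisy endpoints lie within $\sigma t_0^{1/3}$ of the first noiseless one. On that ball, Lemma 5 lets us replace $u$ by its Taylor polynomial of a fixed degree $j_0$, with error $O(t_0^{j_0/3})$. After a fixed cutoff, this polynomial has $C^{2k+2}$ norm $O(\sigma^{-j_0})$. The total error is $O(t_0^{j_0/3}+\sigma^{-j_0}t_0^{k+1})$. Choose $j_0$ first and then $k$. ∎

A *block* has length $\Lambda+T$. Its record $b(x)$ consists of the records of its slots, that is, $O(\sigma^{-2/3-\varepsilon})$ numbers. Replacing the input slot by slot extends Lemma 7 to blocks.

### Counting the reachable laws

For signed measures, put $\|\mu\|=\sup_u|\mu(u)|$, over response functions of duration at most $\sigma^{-K}$. Let $P^x$ be the transition kernel of a block. Let $\mathcal K$ consist of the initial law and of all laws $\mu P^x$, where $x$ is an allowed input and $\mu$ is **any** probability measure on $U$. We move the negligible mass of these laws outside $U$ to $\gamma(0)$.

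**Lemma 8.** *For every $N$ and small $\sigma$, the set $\mathcal K$ is covered by $\exp(\sigma^{-2/3-3\varepsilon})$ sets of diameter at most $\sigma^N$.*

*Proof.* By Lemma 7, rounding the records reduces the problem to $\exp(\sigma^{-2/3-\varepsilon}\Lambda)$ inputs. Fix one of them.

By Lemma 1, it is overwhelming that at time $\Lambda$ the neuron is within $C\sigma\Lambda$ of the curve $\Gamma_\Lambda$. For $y$ on this curve, define $\ell(y)$ from the remaining $T$ units of input, with $\mathbf q_0$ tangent to the curve. Then $D_t$ is the derivative of a circle diffeomorphism, so

$$\oint\frac{d\theta}{\ell}=\int_0^T\oint D_t\,d\theta\,dt=T .$$

Cut the curve into $\lceil T\sigma^{-2\varepsilon}\rceil$ arcs, on each of which $\int d\theta/\ell\le\sigma^{2\varepsilon}$. Each arc contains a point $y$ such that its length is at most $C\sigma^{2\varepsilon}\ell(y)$. Consider the $C\sigma\Lambda$-neighborhood of the arc.

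- If $\sigma^{2\varepsilon}\ell(y)\ge\sigma\Lambda$, it lies within half the radius of regularity given by Lemma 6 at $y$.
- Otherwise it is covered by $O(\Lambda^p)$ balls of radius $\sigma/2$, and Lemma 5 applies.

We obtain a partition of the neighborhood of the curve into $O(T\sigma^{-2\varepsilon}\Lambda^p)$ cells. Each cell lies in a ball $B(y,r/2)$ such that all response functions beginning with the remaining input are $r$-regular at $y$. On the cell, these functions differ negligibly from polynomials of degree $\Lambda$ in $(X-y)/r$, with coefficients at most $C^\Lambda$.

The law at the end of the block is therefore determined, up to a negligible error in $\|\cdot\|$, by the corresponding moments on each cell at time $\Lambda$, rounded to precision $e^{-\Lambda^2}$. There are at most $\exp(T\sigma^{-2\varepsilon}\Lambda^C)$ possible lists of rounded moments. ∎

### The macroscopic equations

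**Encoding.** By Lemma 5, all response functions are negligibly close on $U$ to elements of one space of piecewise polynomials, of dimension at most $\sigma^{-p-1}$. Among these approximants, choose a basis of their span whose determinant is at least half the supremum in absolute value. By Cramer's rule, every approximant has coefficients at most $2$ in this basis. The corresponding response functions $u_1,\dots,u_{n_0}$, with $n_0\le\sigma^{-p-1}$, satisfy

$$\|\mu-\mu'\|\le2\sum_i|(\mu-\mu')(u_i)|+\text{negligible}$$

for probability measures on $U$.

We use the Johnson-Lindenstrauss lemma [21] in the following form. Given $\mathcal N\ge2$ points of $\mathbb R^{n_0}$, there is a linear map into dimension $O(\log\mathcal N)$, of norm at most $2\sqrt{n_0}$, that decreases none of their mutual distances.

Apply it to the vectors $(\mu(u_i))_i$, taking one $\mu$ in each set of Lemma 8. We obtain a linear code $\Pi(\mu)$ with $O(\sigma^{-2/3-3\varepsilon})$ coordinates such that

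$$|\Pi(\mu-\mu')|\le\sigma^{-C_0}\|\mu-\mu'\|,\qquad \|\mu-\mu'\|\le\sigma^{-C_0}\big(|\Pi(\mu-\mu')|+\sigma^N\big). \tag{10}$$

The first inequality holds for all laws, and the second on $\mathcal K$. The exponent $C_0$ depends only on $p$, and not on $N$.

**Decoding.** Put $\delta=2\sigma^{N-C_0}$. Cover the closed $\delta$-neighborhood of $\Pi(\mathcal K)$ by finitely many balls of radius $2\delta$ with centers $\Pi(\mu_i)$, where $\mu_i\in\mathcal K$. Average the $\mu_i$ with a subordinate partition of unity, using the initial law away from this neighborhood. This gives a smooth map $z\mapsto\hat\mu(z)$, defined everywhere, whose values are probability measures on $U$. By (10),

$$\|\hat\mu(z)-\mu\|\le C\sigma^{N-2C_0}\qquad\text{if }\mu\in\mathcal K\text{ and }|z-\Pi(\mu)|\le\delta. \tag{11}$$

The same construction, with Lemma 7 in place of (10), gives a smooth mixture of kernels $\hat P_b$. It satisfies $\|\mu\hat P_b-\mu P^x\|\le\sigma^N$ for every probability measure $\mu$ on $U$, whenever $b$ is within $t_0^{k+1}/3$ of $b(x)$.

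**Updating.** Let $x^{(j)}$ be the input on block $j$ and $b_j$ its record. Set

$$z_0=\Pi(\delta_{\gamma(0)}),\qquad z_{j+1}=\Pi\big(\hat\mu(z_j)\hat P_{b_j}\big), \tag{12}$$

where negligible errors in $b_j$ and $z_{j+1}$ are permitted. Whatever $z_j$ is, the law $\hat\mu(z_j)P^{x^{(j)}}$ belongs to $\mathcal K$, and $z_{j+1}$ is within $\delta$ of its code. By (11),

$$\big\|\hat\mu(z_{j+1})-\hat\mu(z_j)P^{x^{(j)}}\big\|\le C\sigma^{N-2C_0}.$$

The effect of each such error on a later mean voltage is its integral against a response function. The errors therefore add, and their total is $O(\sigma^{N-2C_0-K})$.

At a time $t$ in block $j\ge1$, the output is $\hat\mu(z_{j-1})$ applied to the response function from the start of block $j-1$ to time $t$. By Lemma 7, this function can be decoded in the same way, to within $\sigma^N$, from $t$, $b_{j-1}$ and the current partial record. In block $0$ we use the initial law and the current record.

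**Differential equations.** We use three registers for records, in rotation, and two for codes. During block $j$:

- one record register integrates $\dot S_{wi}=S_wx_i$, slot after slot;
- one holds $b_{j-1}$;
- one is erased by $\dot b=-b$;
- one code register holds $z_{j-1}$;
- the other follows $\dot z=\Pi(\hat\mu(z_{j-1})\hat P_{b_{j-1}})-z$.

During block $0$ the code registers simply hold $z_0$. Each relaxation lasts longer than $T$, so it leaves a negligible error. This system has the form (2) and realizes (12). It has $O(\sigma^{-2/3-3\varepsilon})\le\sigma^{-\alpha}$ variables and error $O(\sigma^{N-2C_0-K})$. Since $N$ is arbitrary, the theorem follows. ∎

## Appendix D: Proof of Theorem 3

### The hypotheses

The moment bound in (A1) follows from Itô's formula for $\epsilon v^2+w^2$. In this subsection we use the original time unit, with angular frequency $\omega$. Eliminating $w$ from (3) gives

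$$\ddot v+(v^2-1+\epsilon a)\dot v+\epsilon\big(av^3/3+(1-a)v\big)=\epsilon(aI-b). \tag{13}$$

Along the cycle, $\nabla\Theta=(p_1,p_2)$ is a non-zero periodic solution of

$$\dot p_1=(v^2-1)p_1-\epsilon p_2,\qquad\dot p_2=p_1+\epsilon ap_2, \tag{14}$$

with $p_1=Z$. The second equation determines the periodic function $p_2$ from $p_1$. In particular $Z\not\equiv0$.

Suppose that $Z$ is a trigonometric polynomial. Then so is $p_2$, and $v^2$ is a rational function of $\zeta=e^{i\omega t}$. The algebraic function $v$ satisfies (13) with $d/dt=i\omega\zeta\,d/d\zeta$. It is bounded near $0$ and $\infty$, because an unbounded leading term $c\zeta^k$ would leave the term $c^3(i\omega k+\epsilon a/3)\zeta^{3k}$ uncancelled.

If $v$ is rational, it has no other pole either. Indeed, at a pole of order $j\ge1$, the term $v^2\dot v$ has order $3j+1$ and dominates all the others. So $v$ is constant, which is impossible.

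Otherwise $-v$ is another branch of $v$, which forces $aI=b$. Near $\zeta=0$, write $v=v_0+c\zeta^k+\cdots$, with $c\ne0$ and $k>0$. The constant term of (13) gives $v_0(av_0^2/3+1-a)=0$, so $v_0^2$ is real and non-positive. The next term gives

$$-\omega^2k^2+i\omega k(v_0^2-1+\epsilon a)+\epsilon(av_0^2+1-a)=0 .$$

Its imaginary part is non-zero since $\epsilon a<1$. This is a contradiction.

Suppose next that $Z$ has a period $\tau$ smaller than that of the cycle. By (14), so do $p_2$ and $v^2$. By analyticity, $v(t+\tau)=\pm v(t)$ with a fixed sign. The plus sign would make $\tau$ a period of the cycle. The minus sign forces $aI=b$. The symmetry $(v,w)\mapsto(-v,2I-w)$ then shifts the cycle by $\tau$, so $Z(t+\tau)=-Z(t)$ and $Z\equiv0$. This proves (A2).

For the Hodgkin-Huxley neuron, $Z\equiv0$ would make each gating component of $\nabla\Theta$ solve a scalar equation $\dot p=k(t)p$ with $k>0$. These periodic components would vanish too, which is impossible. The moment bound follows from the leak current, since the gates stay in $[0,1]$. Theorem 2 therefore applies to its linearly stable cycles.

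### Two responses with different mean voltages

We return to period $1$. Let $\bar v$ be the mean voltage on $\Gamma$. There is a smooth function $\Psi$ on $U$ with $F\cdot\nabla\Psi=\bar v-v$. To construct it, integrate along $\Gamma$, and then set

$$\Psi(X)=\Psi(\gamma(\Theta(X)))+\int_0^\infty\big[v(\phi_tX)-v(\gamma(\Theta(X)+t))\big]dt ,$$

where $\phi_t$ is the unforced flow. Let $Q(\theta)=\partial_v\Psi(\gamma(\theta))$.

For no real $c$ is $Q-cZ$ constant. Indeed, $\nabla\Psi-c\nabla\Theta$ solves (14) with a non-zero constant added to the first equation. If $p_1$ were constant, then $p_2=-p_1/(\epsilon a)$. Since $v^2$ is not constant, the first equation would force $p_1=p_2=0$, which is incompatible with the added constant.

We claim that for some $\Delta\in(0,1)$, the function $Q-Q(\cdot+\Delta)$ lies outside $E=\mathrm{span}\{Z,Z(\cdot+\Delta)\}$. Suppose not. Fix $k_0\ge1$ with $\hat Z_{k_0}\ne0$, and take $\Delta=1/k$ for any $k>k_0$ with $\hat Z_k\ne0$. The $k$-th Fourier coefficient shows that the two coefficients of the linear combination are opposite. Hence $Q-c_kZ$ has period $1/k$ for some real $c_k$. The $k_0$-th coefficient gives $c_k=\hat Q_{k_0}/\hat Z_{k_0}$, which does not depend on $k$. There are infinitely many such $k$, so $Q-c_kZ$ is constant. This contradiction proves the claim.

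Neither $Z'$ nor $Z'(\cdot+\Delta)$ lies in $E$, since their Fourier coefficients are not $O(|\hat Z_j|)$. We can therefore choose a smooth $1$-periodic function $x_*$ that is orthogonal to $E$, but to none of $Z'$, $Z'(\cdot+\Delta)$ and $Q-Q(\cdot+\Delta)$.

The function $\theta\mapsto\int_0^1Z(\theta+t)x_*(t)dt$ has simple zeros at $0$ and $\Delta$. Apply the input $\kappa x_*$, with $\kappa>0$ small and fixed. The attracting invariant circle of the period map persists [22], and by (5) it carries fixed points near $\gamma(0)$ and $\gamma(\Delta)$. Along the corresponding periodic orbits,

$$\frac{d\Psi}{dt}=\bar v-v+\kappa x_*\,\partial_v\Psi .$$

Their mean voltages therefore differ, in absolute value, by

$$\delta_1=\Big|\kappa\int_0^1\big(Q(t)-Q(t+\Delta)\big)x_*(t)\,dt+o(\kappa)\Big|>0 .$$

The strong stable manifolds of the two fixed points are $C^1$-close to isochrons [22]. They cross $\Gamma$ at two distinct phases $\theta_1,\theta_2$.

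### Conclusion

Apply Theorem 1 with these phases, and continue both inputs by $\kappa x_*(t-t_*)$. The two outputs of the model coincide from $t_*$ on. As $\sigma\to0$, the two functions $t\mapsto m(t_*+t)$ converge locally uniformly on $[0,\infty)$ to noiseless voltages that are asymptotic to the two periodic orbits.

Convolution with $g$ preserves the mean of a periodic function. The two convolved periodic voltages thus differ by at least $\delta_1$ at some time in each period. Take such a time $t$, fixed and large enough that the transients and the tails of $g$ contribute less than $\delta_1/4$. This is possible because $m$ is uniformly bounded.

For small $\sigma$, the two values of $(m*g)(t_*+t)$ then differ by at least $\delta_1/2$, and $t_*+t\le\sigma^{-4}$. The model misses one of them by at least $\delta_0=\delta_1/4$. ∎
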